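# Phantom States in the Lineage EM Likelihood of a Growing Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heritable growth states are often inferred by fitting a hidden Markov tree to the division times on a lineage tree. The Lineage EM algorithm (LEM) does so with all completed cell cycles and removes the survivorship bias by reweighting the fitted distributions. We ask what its likelihood finds when there is nothing to find. Consider an exponentially growing population with independent, identically distributed division times of a regular density, observed up to a fixed time. Fit it by global maximization over models with gamma emissions and polynomially bounded parameters. We prove that, from $N$ divisions, BIC selects $N^{2/5+o(1)}$ states and AIC selects at least $N^{2/5-o(1)}$. These phantom states act as a clock that counts down to the end of the experiment. When the true density is gamma, two states already beat the true single state by a multiple of $N$, and the gain per cell available from many states equals the mutual information between the division time and the remaining time. For growing populations with finitely many real states, under mild conditions, neither criterion converges to any finite-state model.

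## 1. Introduction

Isogenic cells differ in how fast they divide. Whether these differences are inherited, and through how many states, matters for understanding persistence and selection in a population. The states are rarely visible, but time-lapse imaging records the division times on a lineage tree. It is therefore natural to fit a hidden Markov tree to these times and to choose its size by an information criterion.

Such a fit faces the survivorship bias. When an experiment stops, a fixed fraction of all cells ever born have not yet divided, so the completed cycles are atypically short [2, 3]. Nakashima, Sughiyama and Kobayashi [1] determined this bias for cells with observed states. If every non-leaf cell is sampled, the division times are exponentially tilted, while the switching probabilities out of the sampled cells are unchanged. Their LEM carries this result over to hidden states: it fits a hidden Markov tree to the non-leaf cells and then undoes the tilt.

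This step is not automatic, because hidden states are inferred from the dependence between relatives. A finite observation window is known to distort that dependence [4], and other tree models include the censored cells in the likelihood [5]. Consistency of maximum likelihood has been proved for trees observed up to a fixed generation [6], where the bias is absent. We have found no analysis of the latent structure that the bias itself produces. See Supplementary Information (Section S1) for further related works.

We therefore ask: **how many states does the LEM likelihood find in a population without heritable states, and what do they represent?**

After specifying the model and its regularity assumptions (Section 2), we show that tree sampling of such a population preserves independence along a lineage but destroys it across a fork. For gamma division times, this already makes two states preferable to one (Section 3). We then identify the limiting fit as a clock and determine, up to logarithms, how well $K$ states can approximate it (Section 4). This gives the exponent $2/5$ for BIC. The same clock makes order selection inconsistent for populations with real states (Section 5). All proofs are in the Supplementary Information.

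## 2. Statistical modeling of division and tree sampling

### A. A memoryless population

One cell is born at time $0$. Independently of all others, each cell divides into two at an age $\tau$ with density $f$. We allow $\frac12<\int f\le1$, where the missing mass represents cells that die or are lost before dividing. Put $F(s)=\int_0^s f$. The growth rate $\lambda>0$ is defined by requiring that

$$\pi_{\mathrm B}(\tau)=2f(\tau)e^{-\lambda\tau}$$

be a probability density. We write $\langle\cdot\rangle$ for averages under $\pi_{\mathrm B}$.

We assume that $f$ is *regular*: it is positive, bounded and continuously differentiable on $(0,\infty)$, and for some constants $C,p$,

$$|\tau f'(\tau)/f(\tau)|\le C(1+\tau+|\log\tau|)^p .$$

Examples are log-normal densities and gamma or Weibull densities with shape at least one, with or without removal at a constant rate. In the *gamma case*, $f$ is a constant multiple of a gamma density. Then $\pi_{\mathrm B}$ is gamma too, and the one-state model of [1] is the correct one.

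The experiment ends at time $t$. The tree sample $\mathcal D$ is the set of cells that have divided by then, and $N=|\mathcal D|$. Let $s_i$ be the time remaining at the birth of cell $i$. A cell that has been born belongs to $\mathcal D$ exactly when $\tau_i\le s_i$.

Limits are taken as $t\to\infty$, conditionally on survival of the population. The abbreviation w.h.p. means with probability tending to one.

### B. The objective of LEM

A $K$-state model consists of an initial law $\nu$, a transition matrix $\mathbb T$ and emission densities $g_1,\dots,g_K$. In LEM the leaves emit nothing, so their states sum out. Its E- and M-steps therefore increase

$$Q(\tau_{\mathcal D})=\sum_{(x_i)_{i\in\mathcal D}}\nu(x_{\rm root})\prod_{i\in\mathcal D\setminus\{\rm root\}}\mathbb T(x_i\mid x_{{\rm mother}(i)})\prod_{i\in\mathcal D}g_{x_i}(\tau_i).\tag{1}$$

The subsequent correction reweights the fitted $g_x$ and does not affect the number of states.

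As in the discrete-state model of [1], we use gamma emissions. Some restriction on their parameters is necessary, since a state concentrated on one observation makes Eq. (1) unbounded. We allow shapes in $[1,N]$ and rates in $[1/N,N]$, and leave $\nu$ and $\mathbb T$ free.

Let $\mathcal L_K$ be the maximum of $\log Q(\tau_{\mathcal D})$ over this class. It is nondecreasing in $K$. The number of parameters is $d_K=K^2+2K-1$. The orders $\hat K_{\rm AIC}$ and $\hat K_{\rm BIC}$ maximize $\mathcal L_K-d_K$ and $\mathcal L_K-\frac12d_K\log N$, respectively, over all $K\ge1$.

## 3. Survivorship bias along a lineage and across a fork

### A. Laws of sampled relatives

The following proposition is a direct application of the law of large numbers for branching processes.

**Proposition 1.** *In a memoryless population, the empirical laws of the following pairs converge. Only cells in $\mathcal D$ are counted.*

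| Pair | Limiting density |
|---|---|
| Division times of mother and daughter, or of grandmother and granddaughter | $\pi_{\mathrm B}(\tau)\pi_{\mathrm B}(\tau')$ |
| Division times of sisters | proportional to $f(\tau)f(\tau')e^{-\lambda\max(\tau,\tau')}$ |
| Remaining time and division time of one cell | $2\lambda e^{-\lambda s}f(\tau)\mathbf 1\{\tau\le s\}$ |

Thus one exponential tilt describes a lineage correctly, but not a fork. Sisters share a deadline, and indeed

$$e^{-\lambda\max(\tau,\tau')}=\int_0^\infty\lambda e^{-\lambda s}\,\mathbf 1\{\tau\le s\}\,\mathbf 1\{\tau'\le s\}\,ds.\tag{2}$$

Sampled sisters are therefore independent and identically distributed given a common hidden variable. This is exactly the signature of an inherited state. For exponential division times without loss, their correlation is $7/43$, while the mother–daughter correlation is zero.

### B. Two states are preferred to one

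**Theorem 1.** *In the gamma case, there is $c>0$ such that $\mathcal L_2-\mathcal L_1\ge cN$ w.h.p.*

Consequently, AIC and BIC both reject the true model even when the search is limited to two states. See Section S3 for the proof.

## 4. Latent states as a clock

A predictor that knew the remaining time would use the density $f$ truncated at $s_i$. Its log-likelihood is

$$\mathcal L^*=\sum_{i\in\mathcal D}\log\frac{f(\tau_i)}{F(s_i)} .$$

The remaining time is itself inherited, because a daughter receives $s_i-\tau_i$. A hidden Markov tree can therefore imitate this predictor. Let

$$I=\lambda\langle\tau\rangle-\log2+\int_0^\infty2\lambda e^{-\lambda s}F(s)\log\frac1{F(s)}\,ds.\tag{3}$$

This is the mutual information between $s$ and $\tau$ under the last law of Proposition 1, so $I>0$. For exponential division times without loss, $I=1-\log2\approx0.31$ nats per cell.

**Theorem 2.** *For a memoryless population with regular $f$, there are constants $c,C>0$ such that the following hold.*

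*(a) In the gamma case, $(\mathcal L^*-\mathcal L_1)/N\to I$ almost surely.*

*(b) W.h.p., simultaneously for all $K\ge1$,*

$$\mathcal L^*-\mathcal L_K\ \ge\ \frac{cN}{\sqrt K\log(2K)}-CK^2\log N .$$

*(c) For any deterministic $K=K(t)\to\infty$ with $K\le e^{2\lambda t/5}$, w.h.p.*

$$\mathcal L^*-\mathcal L_K\ \le\ \frac{N(\log K)^C}{\sqrt K}.$$

In particular, if $K\to\infty$ and $K\le e^{(2/5-\eta)\lambda t}$ for some $\eta>0$, then

$$\mathcal L^*-\mathcal L_K=N\,K^{-1/2+o(1)} .$$

In this range the clock accounts for the entire limiting gain per cell. No fixed number of states attains that gain.

The exponent is $1/2$ because a state must store two numbers. Given the state of a cell, its division time is independent of all its relatives. To pass $s-\tau$ on with precision $\varepsilon$, the state must record both $s$ and $\tau$, which takes about $\varepsilon^{-2}$ values. Section S6 constructs such a model. Sections S4 and S5 prove that no other use of the states does substantially better.

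## 5. Selection of the number of states

### A. Memoryless populations

Balancing the deficit $NK^{-1/2}$ against the penalty $K^2$ suggests $K\approx N^{2/5}$. This is correct, with no upper limit imposed on $K$.

**Theorem 3.** *For a memoryless population with regular $f$,*

$$\frac{\log\hat K_{\rm BIC}}{\log N}\longrightarrow\frac25\qquad\text{in probability}.$$

*Moreover, for every $\eta>0$, $\hat K_{\rm AIC}\ge N^{2/5-\eta}$ w.h.p.*

The exponent does not depend on the division-time distribution. Since $N$ grows exponentially, so does the number of phantom states.

### B. Populations with real states

Now let the true population switch among finitely many states as in [1]. Assume that it is supercritical, that its switching matrix is primitive, and that its division-time densities are bounded.

**Theorem 4.** *For such a population, let $\Theta$ be any family of gamma models with a bounded number of states and with shapes and rates in a fixed compact subset of $[1,\infty)\times(0,\infty)$. W.h.p., neither AIC nor BIC selects a model in $\Theta$.*

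Hence the selected model converges neither to the true model nor to any other finite-state model. See Section S7 for the proofs of both theorems.

## 6. Summary and Discussion

We have shown that the end of an experiment acts on a growing lineage tree as a heritable trait. The likelihood of the non-leaf cells rewards a model for learning this trait, and the number of states that BIC devotes to it in a memoryless population is $N^{2/5+o(1)}$. Reweighting the fitted emissions cannot repair this, because the extra states have already been selected.

The cause is that the leaves are not missing at random in the sense of Rubin [7]. The standard remedy is to give each leaf its probability of not having divided, as in [5]. The objective is then a true likelihood. Its ratio to the likelihood of the true model has mean at most one, so no fixed alternative can gain a multiple of $N$.

Our results have definite limits. They concern global maxima, whereas an EM run may stop at a local one. They are asymptotic, and we have not estimated the sample size at which the exponent becomes visible. They require $\lambda>0$ and do not cover the linear Gaussian model. In particular, they neither support nor refute the analysis of *E. coli* in [1], which used that model and a chamber of constant population size. The results of [1] on observed states are unaffected. The exact exponents for AIC and for populations with real states remain open.

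## Supplementary Information

Throughout, $n=e^{\lambda t}$ and $t$ is large. The daughters of $i$ are $i0$ and $i1$. Constants $c,C$ may change from line to line. Expectations are unconditional, which is harmless because survival has positive probability.

### S1. Related works

Hoffmann and Olivier [3] treat selection bias and censoring for one cell type, using many-to-one formulae along lineages and over forks. Kin correlations are used to infer hidden factors in [4, 8], and [9] allows coupled switching of sisters.

Overestimation of the number of states under misspecification is documented for hidden Markov models in [10] and proved for Bayesian mixtures in [11]. There the fitted family fails to contain the generating law. In our gamma case, both the cell-level model and the tilted marginal law are exactly right, and the excess states come from sampling alone.

We borrow two standard tools: Hellinger bounds on likelihood ratios over a finite net [12], and counting of transition types [13]. Lemma 1 is in the spirit of rectangle-covering bounds for nonnegative rank [14].

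### S2. Laws of large numbers

We use two results of Nerman [15], in the form given in [16, Theorems 2.1, 2.4, 2.7 and Proposition 4.1]. Let $N_u$ be the number of divisions up to time $u$.

**(F1)** For the populations of Sections 2A and 5B, with growth rate $\lambda$, we have $\mathbb EN_u\le Ce^{\lambda u}$. Also $e^{-\lambda u}N_u$ converges almost surely to a finite limit that is positive on survival.

**(F2)** In a memoryless population, let $\chi_i(s)$, $s\ge0$, be a fixed functional of the clade of $i$. Suppose it is right-continuous with left limits in $s$, and that $\mathbb E\sup_se^{-\lambda s/2}|\chi(s)|<\infty$. Then, almost surely on survival,

$$\frac1N\sum_{i\text{ born by }t}\chi_i(s_i)\longrightarrow\int_0^\infty2\lambda e^{-\lambda s}\,\mathbb E\chi(s)\,ds .$$

**Proof of Proposition 1.** Let $\psi$ be bounded and continuous. For mothers and daughters, apply (F2) to

$$\chi_i(s)=\sum_{j\in\{i0,i1\}}\psi(\tau_i,\tau_j)\mathbf 1\{\tau_i+\tau_j\le s\}.$$

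The limit is $\iint\psi\,\pi_{\mathrm B}\pi_{\mathrm B}$. Summing over the four granddaughters gives the same limit. For sisters, take $\chi_i(s)=\psi(\tau_{i0},\tau_{i1})\mathbf 1\{\tau_i+\max(\tau_{i0},\tau_{i1})\le s\}$. This gives

$$\frac1N\sum_{\text{sister pairs in }\mathcal D}\psi\longrightarrow\iint\psi(\tau,\tau')f(\tau)f(\tau')e^{-\lambda\max(\tau,\tau')}\,d\tau\,d\tau'.\tag{4}$$

The last law follows from $\chi_i(s)=\psi(s,\tau_i)\mathbf 1\{\tau_i\le s\}$. ∎

For $f(\tau)=e^{-\tau}$, the smaller sister time and the difference are independent exponentials of rates $3$ and $2$. The covariance is then $7/144$ and the variance is $43/144$.

**Proof of Theorem 2(a).** Apply (F2) to $\chi(s)=\mathbf 1\{\tau\le s\}\log(f(\tau)/F(s))$. The moment condition holds because $f|\log f|$ is bounded and $\int f|\log F|\le1$. Since $\log f=\log\pi_{\mathrm B}+\lambda\tau-\log2$, we obtain $\mathcal L^*/N\to\langle\log\pi_{\mathrm B}\rangle+I$.

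The one-state log-likelihood per cell is concave in shape and rate. It depends on the data only through the sample means of $\tau$ and $\log\tau$, which converge by (F2). Its limit is uniquely maximized at $\pi_{\mathrm B}$. Hence $\mathcal L_1/N\to\langle\log\pi_{\mathrm B}\rangle$. ∎

### S3. Proof of Theorem 1

Put $y=\tau-\langle\tau\rangle$. For small $\varepsilon>0$, define the gamma densities $g_\pm=\pi_{\mathrm B}e^{\pm\varepsilon y}/\langle e^{\pm\varepsilon y}\rangle$. Write $g_\pm=\bar g\,(1\pm z)$, so that $z=\tanh(\varepsilon y+O(\varepsilon^3))$. Taylor expansion gives

$$\langle\log(\bar g/\pi_{\mathrm B})\rangle=O(\varepsilon^4),\quad\langle z\rangle=O(\varepsilon^3),\quad\langle z^2\rangle=O(\varepsilon^2),\quad\langle z^4\rangle=O(\varepsilon^4).$$

Use states $x=\pm1$, a uniform root, and $\mathbb T(x'|x)=(1+\rho xx')/2$ with $0<\rho\le1/10$. Given $x_i=x$, the likelihood of the clade of $i$ is proportional to $1+xu_i$, for some $|u_i|\le1$. Set $z_i=z(\tau_i)$ on $\mathcal D$, and $z_i=u_i=0$ outside $\mathcal D$. With $S_i=u_{i0}+u_{i1}$, belief propagation gives

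$$Q(\tau_{\mathcal D})=\prod_{i\in\mathcal D}\bar g(\tau_i)Z_i,\qquad Z_i=1+\rho z_iS_i+\rho^2u_{i0}u_{i1},\qquad u_i=z_i+\frac{\rho S_i(1-z_i^2)}{Z_i}.$$

Here $|Z_i-1|\le0.21$, so $|u_i-z_i|\le2\rho|S_i|$. In the $\ell^p$ norms over cells, it follows that $\|u\|_p\le2\|z\|_p$ and $\|u-z\|_p\le8\rho\|z\|_p$. Moreover,

$$u_i=z_i+\rho S_i+O\big(|S_i|(z_i^2+u_{i0}^2+u_{i1}^2)\big).$$

Substitute this into $\log Z_i=Z_i-1+O((Z_i-1)^2)$. Replace $u$ by $z$ in the terms of order $\rho^2$, and apply Hölder's inequality. With absolute implied constants, we obtain

$$\sum_i\log Z_i=\rho\sum_{\text{mother, daughter}}z_iz_j+\rho^2\sum_{\text{grandmother, granddaughter}}z_iz_j+\rho^2\sum_{\text{sisters}}z_iz_j+O\big(\rho^3\|z\|_2^2+\|z\|_4^4\big).$$

After division by $N$, the first two sums tend to $\langle z\rangle^2$. By Eqs. (2) and (4), the third tends to $\kappa\varepsilon^2+o(\varepsilon^2)$, where

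$$\kappa=\int_0^\infty\lambda e^{-\lambda s}\Big(\int_0^sy\,f\,d\tau\Big)^2ds>0 .$$

Since $\mathcal L_1/N\to\langle\log\pi_{\mathrm B}\rangle$, we conclude that

$$\liminf_{t\to\infty}\frac{\mathcal L_2-\mathcal L_1}N\ge(\kappa\rho^2-C\rho^3)\varepsilon^2+o(\varepsilon^2).$$

Choose first $\rho$ and then $\varepsilon$ small. ∎

### S4. A fixed model cannot keep time accurately

The first lemma says that a product measure can approach a diagonal boundary, without crossing it, at only a few places.

**Lemma 1.** *Let $M\ge2$, and let $(\alpha_k)$ and $(\beta_l)$ be sub-probability sequences on the positive integers. There is a set $E$ of at most $(9\log_2M)^2$ pairs such that, for every $d$,*

$$\sum_{k+l=d,\ (k,l)\notin E}\alpha_k\beta_l\le2\sum_{k+l\ge d+3}\alpha_k\beta_l+2M^{-2}.$$

*Proof.* Call $k$ *steep* if $\alpha_k>M^{-2}+\sum_{k'\ge k+3}\alpha_{k'}$. Within one residue class modulo $3$, each steep term exceeds $M^{-2}$ and also exceeds the sum of all later steep terms. Their tail sums therefore at least double at each step backwards, so the class contains at most $1+2\log_2M$ of them. There are thus at most $9\log_2M$ steep indices.

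Define steep $l$ in the same way, and let $E$ consist of the pairs with both indices steep. The terms with $k+l=d$ and $k$ not steep sum to at most

$$\sum_l\beta_l\Big(M^{-2}+\sum_{k'\ge d-l+3}\alpha_{k'}\Big)\le M^{-2}+\sum_{k+l\ge d+3}\alpha_k\beta_l .$$

The terms with $l$ not steep obey the same bound. ∎

**Lemma 2.** *Consider a memoryless population with regular $f$. Fix any $K$-state model with positive emission densities. Put $X=Q(\tau_{\mathcal D})e^{-\mathcal L^*}$ and $V=N_{t-4}-N_{t-5}$. Then, with $c>0$ depending only on $f$,*

$$\mathbb EX\le1,\qquad\mathbb E\Big[\sqrt X\,\exp\Big(\frac{cV}{\sqrt K\log(2K)}\Big)\Big]\le1 .$$

*Proof.* **Step 1: exploration.** Visit the born cells in depth-first order, with $i0$ before $i1$. At cell $i$, reveal whether $i\in\mathcal D$ and, if so, reveal $\tau_i$. The number $s_i$ is known before this step.

Let $q_i$ be the conditional density of $\tau_i$ under the model, given the division times revealed so far. Define

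$$r_i=q_i(\tau_i)F(s_i)/f(\tau_i)\quad(i\in\mathcal D),\qquad r_i=1\quad(i\notin\mathcal D).$$

Then $X=\prod_ir_i$, and

$$\mathbb E[r_i\mid\text{past}]=1-F(s_i)\int_{s_i}^\infty q_i\le1.\tag{5}$$

The exploration ends almost surely, so Fatou's lemma gives $\mathbb EX\le1$.

**Step 2: a mother and her first daughter.** Suppose $s_i=s\in[2,3)$, and let $j=i0$. Given the past, the model predicts $(\tau_i,\tau_j)$ with a density

$$q(\tau,\tau')=\sum_xw_x\,g_x(\tau)g_x^+(\tau'),\qquad g_x^+=\sum_{x'}\mathbb T(x'|x)g_{x'}.$$

Only the weights $w_x$ depend on the past. Define

$$p(\tau,\tau')=\frac{f(\tau)f(\tau')}{F(s)F(s-\tau)}\quad(\tau+\tau'\le s),\qquad O=\{\tau\le1,\ \tau+\tau'>s\}.$$

In this step, expectations are conditional on the past. Put $r=r_ir_j$ and

$$H=1-\mathbb E\sqrt r=\tfrac12(1-\mathbb Er)+\tfrac12\mathbb E(1-\sqrt r)^2 .$$

Applying Eq. (5) twice gives $1-\mathbb Er\ge F(1)^2q(O)$. When both cells divide, $r=q/p$, and their true density is $F(s)F(s-\tau)p$. Hence, for every $A\subset\{\tau\le1,\ \tau+\tau'\le s\}$, the Cauchy–Schwarz inequality gives

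$$H\ge\tfrac12F(1)^2\Big[q(O)+\big(\sqrt{p(A)}-\sqrt{q(A)}\big)^2\Big].\tag{6}$$

**Step 3: choice of $A$.** Choose an even integer $M$ of order $\sqrt K\log(2K)$, larger than a suitable constant, such that $K(9\log_2M)^2\le M^2/8$. Let $J_k=((k-1)/M,\,k/M]$. For each $x$, apply Lemma 1 to

$$\alpha_k=\mathbf 1\{k\le M\}\int_{J_k}g_x,\qquad\beta_l=\int_{J_l}g^+_x .$$

Call a square $J_k\times J_l$ *exceptional* if $(k,l)$ lies in one of the resulting sets $E$. There are at most $M^2/8$ exceptional squares, and they do not depend on $w$.

For each $d=2M,\dots,3M-1$, consider the $M/2$ squares with $k+l=d$ and $M/2<k\le M$. For at least half of these $d$, at least $M/4$ of the squares are not exceptional. Let $B\subset[2,3)$ be the union of the intervals $[d/M,(d+1)/M)$ over such $d$. It has length at least $1/2$.

For $s\in B$, let $A$ be the union of the corresponding non-exceptional squares. It lies in $\{\tau\le1,\ \tau+\tau'\le s\}\cap[1/2,5/2]^2$ and has area at least $1/(4M)$. Thus $p(A)\ge c_1/M$, where $c_1>0$ depends only on $f$.

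Every square with $k\le M$ and $k+l\ge d+3$ lies in $O$. Averaging Lemma 1 over $w$ therefore gives

$$q(A)\le2q(O)+2M^{-2}.$$

So either $q(O)\ge c_1/(16M)$, or $q(A)\le p(A)/4$. In both cases Eq. (6) yields $H\ge c/M$ for $s\in B$.

**Step 4: disjoint triples.** Exactly $V$ second daughters $v$ have $s_v\in[4,5)$. For each of them, group the consecutive steps $v,v0,v00$, as far as these cells are born. The groups are disjoint, and the start of each is known from the past.

Given the past before $v$, the event $s_v-\tau_v\in B$ has probability at least $\frac12\min_{[1,3]}f$. Let $H=1-\mathbb E[\sqrt{r_{v0}r_{v00}}\mid\text{past including step }v]$. Then $H\in[0,1]$, and $H\ge c/M$ on this event. Since $\sqrt{r_v}(1-H)\le\frac12(r_v+1-H)$, we obtain

$$\mathbb E\big[\sqrt{r_vr_{v0}r_{v00}}\mid\text{past}\big]\le1-\tfrac12\mathbb E[H\mid\text{past}]\le e^{-c'/M}.$$

Every ungrouped step has $\mathbb E[\sqrt{r_i}\mid\text{past}]\le1$. Multiply each group by $e^{c'/M}$ and apply Fatou's lemma to the resulting supermartingale. ∎

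### S5. Proof of Theorem 2(b)

Put $n_+=\lceil nt\rceil$. By (F1) and the boundedness of $f$, w.h.p. $n/t\le N\le n_+$ and every $i\in\mathcal D$ has $n^{-2}\le\tau_i\le t$.

On this event, the derivatives of $\log g_x(\tau_i)$ with respect to shape and rate are $O(n^3)$. Rounding these parameters to a grid of mesh $n^{-5}$ in $[1,n_+]\times[1/n_+,n_+]$ therefore changes $\log Q$ by $O(1)$. There are at most $n^{14K}$ choices of grid parameters.

For each hidden configuration, the product of transition probabilities in Eq. (1) is maximized by the empirical transition matrix of that configuration. Rows without transitions are taken to be uniform. There are at most $\binom{n_++K^2}{K^2}$ such matrices.

Let $\mathcal N_K$ be the deterministic set of models with one of these matrices, grid parameters and uniform $\nu$. Bounding Eq. (1) term by term gives

$$e^{\mathcal L_K}\le CK\sum_{Q\in\mathcal N_K}Q(\tau_{\mathcal D}),\qquad\log|\mathcal N_K|\le K^2\log\Big(e+\frac{en_+}{K^2}\Big)+14K\log n .$$

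Sum each inequality of Lemma 2 over $\mathcal N_K$, and apply Markov's inequality at level $nK^2|\mathcal N_K|$. The failure probabilities, summed over $K$, are $O(1/n)$. So w.h.p., for all $K$,

$$\mathcal L_K\le\mathcal L^*+K^2\log\Big(e+\frac{en_+}{K^2}\Big)+CK\log n,\tag{7}$$

$$\mathcal L_K\le\mathcal L^*-\frac{2cV}{\sqrt K\log(2K)}+CK^2\log n .$$

The second bound uses $\sum X\le(\sum\sqrt X)^2$. Finally, $V/N\to e^{-4\lambda}-e^{-5\lambda}>0$ by (F1). ∎

### S6. Construction of the clock

In this section the true population may be that of Section 2A or of Section 5B. For a large integer $m$, put

$$\ell=\log m,\qquad h=\frac1{m\ell},\qquad\delta=\frac\ell m,\qquad L=\frac{2\ell}\lambda,\qquad R=\lceil(\theta+\lambda)L\rceil .$$

Here $\theta$ is fixed so that $2\int e^{-\theta\tau}f\le e^{-1}$ for every true division-time density $f$.

Call $i\in\mathcal D$ *good* if $s_i\le L$, $\tau_i\ge m^{-2}$, and fewer than $R$ of its ancestors have remaining time at most $L$. The other cells of $\mathcal D$ are *bad*.

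**Lemma 3.** *If $m^2\le n$, then $\mathbb E\#\{\text{bad cells}\}\le Cn/m^2$ and $\mathbb E\sum_{\rm bad}\tau_i\le Cn/m$.*

*Proof.* By (F1), the expected number of cells with $s_i>L$ is at most $Cne^{-\lambda L}=Cn/m^2$. Boundedness of the densities gives the same bound for cells with $\tau_i<m^{-2}$.

If the third condition fails, then $R$ consecutive division times sum to at most $L$. Each born cell is the start of at most $2^Re^{\theta L}(2e)^{-R}\le m^{-2}$ such lines of descent, in expectation. This proves the first bound.

Also $\tau_i\le s_i$, and (F1) gives $\mathbb E\sum_{i\in\mathcal D}s_i^2\le Cn$. The second bound follows by Cauchy–Schwarz. ∎

Let $\phi$ be the density of $\log Y$, where $Y$ is gamma with shape and rate $m^2$. The gamma density with shape $m^2$ and mean $\mu_j=e^{jh}$ is then $\tau^{-1}\phi(\log\tau-jh)$.

**Lemma 4.** *For large $m$ and every real $y$, we have $h\sum_{j:\,|y-jh|\le\delta}\phi(y-jh)\ge1-1/m$.*

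*Proof.* The product formula for the gamma function gives

$$|\hat\phi(\xi)|=\prod_{r\ge0}\Big(1+\frac{\xi^2}{(m^2+r)^2}\Big)^{-1/2}\le\Big(1+\frac{\xi^2}{4m^4}\Big)^{-m^2/2}.$$

Take $\xi=2\pi k/h$ with $k\ne0$. Since $(1+a/u)^u$ increases in $u$, and $\ell\le m^2/2$, the bound is at most $(k^2\ell)^{-\ell}$. By Poisson summation, $h\sum_{j\in\mathbb Z}\phi(y-jh)$ differs from $1$ by at most $4\ell^{-\ell}$.

The density $\phi$ is unimodal with mode $0$. The omitted terms therefore total at most $\mathbb P(|\log Y|>\delta/2)$, which is at most $2e^{-\ell^2/12}$ by Chernoff's bound. Both errors are $o(1/m)$. ∎

**Lemma 5.** *Let $Q$ be given by Eq. (1), with $K_0$ states and regular, possibly defective, densities $g_x$. Put $G_x(s)=\int_0^sg_x$. For large $m$, there is a gamma model $Q_m$ with at most $CK_0m^2\ell^3$ states, shapes in $[1,m^2]$ and rates in $[1,2m^4]$, such that on every tree*

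$$\log Q_m(\tau_{\mathcal D})\ge\log Q(\tau_{\mathcal D})-\sum_{\rm good}\log\max_xG_x(s_i+\Delta)-\mathcal R,$$

*where*

$$\Delta=\frac{C\ell^3}m,\qquad\mathcal R=\frac{N\ell^C}m+C\ell+\sum_{\rm bad}(\tau_i+C\ell).$$

*The constants depend only on $\lambda$, $\theta$ and the regularity bounds of the $g_x$.*

*Proof.* **States.** There are *idle* states $(x,*)$, which emit with density $e^{-\tau}$. There are also *active* states $(x,\sigma,j)$, which emit with density $\tau^{-1}\phi(\log\tau-jh)$. The clock reading $\sigma$ is a multiple of $1/m$ in $(0,L+1]$. The index $j$ satisfies $\frac12m^{-2}\le\mu_j\le2L$. There are $O(m\ell)$ readings and $O(m\ell^2)$ indices, as required.

**Transitions.** The coordinate $x$ evolves as under $Q$. The remaining coordinates are drawn as follows.

- The root, or a daughter of an idle cell, becomes idle with probability $1/2$. Otherwise it draws a uniform reading.
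- A daughter of an active cell $(x,\sigma,j)$ becomes idle with probability $1/m$. Otherwise it receives the reading $\sigma-\mu_je^{-\delta}$, rounded up to a multiple of $1/m$. If this is out of range, it becomes idle.
- A cell with coordinate $x$ and reading $\sigma$ then chooses each index $j$ with $\mu_j\le\sigma e^\delta$ with probability $p_x(j)/G_x(\sigma e^\delta)$, where $p_x(j)=\int_{\mu_{j-1}}^{\mu_j}g_x$. These probabilities sum to at most one. With the remaining probability it becomes idle.

**Retained configurations.** Fix $(x_i)$. In Eq. (1) for $Q_m$, keep only the configurations with three properties:

1. Bad cells are idle and good cells are active.
2. A good cell without a good mother has the reading $s_i$, rounded up.
3. Every good cell has $|\log\tau_i-j_ih|\le\delta$.

The last property implies $\tau_i-2\delta L\le\mu_{j_i}e^{-\delta}\le\tau_i$. A line of consecutive good cells has length at most $R$, so induction gives

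$$s_i\le\sigma_i\le s_i+\frac1m+R\Big(2\delta L+\frac1m\Big).$$

Hence all these readings are in range, and $\mu_{j_i}\le\sigma_ie^\delta\le s_i+\Delta$. Every choice of indices with property 3 is therefore possible.

**Weights.** For a good cell with $x_i=x$, regularity gives $p_x(j_i)\ge h\tau_ig_x(\tau_i)e^{-\ell^C/m}$. The probability of its index, multiplied by its emission density, is thus at least

$$\frac{g_x(\tau_i)e^{-\ell^C/m}}{G_x(s_i+\Delta)}\;h\,\phi(\log\tau_i-j_ih).$$

This bound does not depend on the other indices. We can therefore sum over each $j_i$ separately, using Lemma 4.

Inheriting a reading costs a factor $1-1/m$. Drawing the prescribed reading costs a factor at least $m^{-C}$, and happens at most $1+2\#\{\text{bad cells}\}$ times. A bad cell contributes at least $m^{-1}e^{-\tau_i}\ge m^{-C}e^{-\tau_i}g_{x_i}(\tau_i)$. Multiplying these bounds and summing over $(x_i)$ proves the lemma. ∎

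By Lemma 3, $\mathbb E\mathcal R\le n\ell^C/m$ whenever $m^2\le n$.

### S7. Proofs of Theorems 2(c), 3 and 4

**Theorem 2(c).** Apply Lemma 5 with $K_0=1$ and $g_1=f$. Take the largest $m$ for which its bound on the number of states is at most $K$, so that $m\ge c\sqrt K/(\log K)^{3/2}$. Since $m^4\le n^{4/5}$, the parameters of $Q_m$ are admissible w.h.p. On that event,

$$\mathcal L^*-\mathcal L_K\le\sum_{i\in\mathcal D}\log\frac{F(s_i+\Delta)}{F(s_i)}+\sum_{\rm bad}\log\frac1{F(s_i)}+\mathcal R .$$

Given its birth time, a cell belongs to $\mathcal D$ with probability $F(s_i)$. Also,

$$F(s)\log\frac{F(s+\Delta)}{F(s)}\le F(s+\Delta)-F(s)\le C\Delta .$$

So the first sum has mean at most $Cn\Delta$. Since $F\log^2F\le1$, Lemma 3 and Cauchy–Schwarz bound the mean of the second sum by $Cn/m$.

All three terms are nonnegative, and their total mean is at most $n\ell^C/m$. The ratio $n/N$ is tight on survival, and $\ell\to\infty$. Markov's inequality, with one extra factor $\ell$, finishes the proof. ∎

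**Theorem 3.** Fix a small $\eta>0$. By Theorem 2(c), w.h.p. both penalized criteria at $K=\lfloor n^{2/5}\rfloor$ are at least

$$\mathcal L^*-n^{4/5}(\log n)^C.\tag{8}$$

By Theorem 2(b), w.h.p. every $K\le n^{2/5-\eta}$ has $\mathcal L_K\le\mathcal L^*-n^{4/5+\eta/3}$. This is below (8), so neither criterion selects such a $K$.

For $K\ge n^{2/5+\eta}$, we have $\log(e+en_+/K^2)\le\frac14\log n$. Eq. (7) then gives $\mathcal L_K\le\mathcal L^*+0.3K^2\log n$, while the BIC penalty is at least $0.45K^2\log n$. The penalized value is at most $\mathcal L^*-n^{4/5+2\eta}$, which is again below (8). Since $\log N/\log n\to1$, the theorem follows. ∎

**Theorem 4.** The emission densities in $\Theta$ are regular with common constants. Apply Lemma 5 with $m=\lceil t\rceil$, simultaneously to all $Q\in\Theta$. Then $\Delta\le1$. In probability, both $\mathcal R$ and the number of bad cells are $o(N)$.

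Choose $u$ with $e^{-\lambda u}=1/8$. At most $1+2N_{t-u}$ cells have $s_i>u$. By (F1), w.h.p. at least $N/2$ good cells therefore have $s_i\le u$. By compactness, $G_x(u+1)\le e^{-c}$ for every emission density in $\Theta$, with some $c>0$. Hence, uniformly over $Q\in\Theta$,

$$\log Q_m(\tau_{\mathcal D})\ge\log Q(\tau_{\mathcal D})+\tfrac12cN-o(N).$$

The model $Q_m$ is admissible w.h.p. It has $O(t^2\log^3t)$ states, so its penalty is $o(N)$. Both criteria thus prefer $Q_m$ to $Q$. ∎

## References

1. S. Nakashima, Y. Sughiyama, T. J. Kobayashi, Lineage EM algorithm for inferring latent states from cellular lineage trees. arXiv:1806.00215.
2. E. O. Powell, Growth rate and generation time of bacteria, with special reference to continuous culture. *J. Gen. Microbiol.* 15 (1956).
3. M. Hoffmann, A. Olivier, Nonparametric estimation of the division rate of an age dependent branching process. arXiv:1412.5936.
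4. E. E. Kuchen, N. B. Becker, N. Claudino, T. Höfer, Hidden long-range memories of growth and cycle speed correlate cell cycles in lineage trees. *eLife* 9, e51002 (2020).
5. F. Mohammadi et al., A lineage tree-based hidden Markov model quantifies cellular heterogeneity and plasticity. *Commun. Biol.* 5 (2022).
6. J. Weibel, Asymptotic properties of the maximum likelihood estimator for hidden Markov models indexed by binary trees. arXiv:2409.06295.
7. D. B. Rubin, Inference and missing data. *Biometrika* 63 (1976).
8. F. A. Hughes, A. R. Barr, P. Thomas, Patterns of interdivision time correlations reveal hidden cell cycle factors. *eLife* 11, e80927 (2022).
9. F. Vafa, S. Hormoz, An efficient solution to hidden Markov models on trees with coupled branches. arXiv:2406.01663.
10. J. Pohle, R. Langrock, F. M. van Beest, N. M. Schmidt, Selecting the number of states in hidden Markov models: pitfalls, practical challenges and pragmatic solutions. arXiv:1701.08673.
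11. D. Cai, T. Campbell, T. Broderick, Finite mixture models do not reliably learn the number of components. *Proc. ICML* (2021).
12. A. R. Barron, T. M. Cover, Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37 (1991).
13. I. Csiszár, The method of types. *IEEE Trans. Inf. Theory* 44 (1998).
14. M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43 (1991).
15. O. Nerman, On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57 (1981).
16. A. Iksanov, M. Meiners, Rate of convergence in the law of large numbers for supercritical general multi-type branching processes. arXiv:1401.1368.
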